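# How Many Uncertain Parameters Can Be Eliminated From a Robust LMI?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Linear Matrix Inequalities (LMIs) of size $n$ that depend quadratically on $m$ parameters in a bounded intersection of concentric ellipsoids. We allow them to be reformulated as robust LMIs of any size, with semialgebraic data, auxiliary variables, and multipliers that vary with the remaining parameters. We prove that a reformulation that is exact on the whole class retains at least $\min(m,n)-1$ parameters. This bound is attained for one ellipsoid, and for every intersection when $n\ge m$. If $n>m\ge2$, every safe reformulation with $m-2$ parameters has unbounded conservatism. So does every safe reformulation with $m-1$ parameters and constant multipliers. For affine dependence on one ellipsoid, with $m\ge3$ and $n\ge4m-3$, the least number of parameters in an exact reformulation is $m-2$.**

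***Index Terms*—Linear matrix inequalities, robust semidefinite programming, S-procedure, semidefinite representability.**

## I. Introduction

Many problems in robust control ask for a decision variable $X$ such that $L(X,\mathbf w)\succ0$ for all $\mathbf w\in\mathcal W\subset\mathbb R^m$, where $L$ is a symmetric $n\times n$ matrix, affine in $X$. Gridding $\mathcal W$ has a cost exponential in $m$, so one tries to trade uncertain parameters for auxiliary variables.

Alamo, Mammarella, Dabbene and Sznaier [1] do this when $L$ is quadratic in $\mathbf w$ and $\mathcal W$ is an intersection of ellipsoids. Their generalized S-procedure removes all $m$ parameters by means of positive definite and skew-symmetric multipliers. They prove that nothing is lost when a single parameter enters affinely [1, Lemma 3]. Here we ask how far this losslessness can be pushed by any choice of multipliers, even if only some of the parameters are to be removed.

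Two lossless eliminations are classical: the S-lemma [2] and the scalings for one repeated real parameter [3]. Beyond them, one has approximations with a guaranteed tightness factor in the affine case [4], and sequences of LMIs of growing size. The latter come from matrix sums of squares [5], or from removing one parameter at a time with multipliers that depend on the others [6].

On the negative side, Scheiderer [7] showed that some convex semialgebraic sets are not projections of sets defined by an LMI. Fawzi [8] simplified the argument, and his version covers the globally positive semidefinite quadratic matrix polynomials with $m\ge2$ and $n\ge3$. Further obstructions appear in [9], [10], and bounds on block sizes in [11]. All these results concern descriptions with no parameter left. They leave open whether $m$ parameters can always be traded for, say, two.

We show that they cannot, and find the exact number that must remain. For one ellipsoid it is $\min(m,n)-1$ for all $m$ and $n$ (Theorem 1). Thus, on the whole class, no reformulation with semialgebraic data improves on the better of the two classical eliminations. For $n>m\ge2$ the transition is abrupt: one parameter can be removed exactly, while removing two makes the conservatism unbounded (Theorem 2). We also determine the number for affine dependence on one ellipsoid when $m\ge3$ and $n\ge4m-3$ (Theorem 3), and for a family of robust Lyapunov inequalities.

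The proofs borrow two ideas: the passage from a lifted description to a factorization [12], and the rescaling of that factorization at a generic point [7], [8]. When parameters remain, the factorization gives sums of squares only along the level sets of finitely many unknown maps. We follow these level sets through the rescaling, both inside $\mathcal W$ and at its boundary. We then construct one polynomial, extending a form of Choi and Lam [13], that defeats all of them at once.

Section II defines the reformulations and gives the upper bounds. Sections III and IV derive necessary conditions, and Section V constructs the polynomial that violates them. The main results are in Section VI, followed by two examples in Section VII.

*Notation:* $\mathcal S^n$ denotes the symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\mathcal S^n_+$ the positive semidefinite ones. The identity is $\mathbb I$, the Euclidean norm is $|\cdot|$, and $\operatorname{cl}$ denotes closure. SOS means a sum of squares of polynomials. For a vector $t$ we write $v(t)=[1\ \ t^\top]^\top$.

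## II. Problem Formulation

As in [1], let
$$\mathcal W=\{\mathbf w\in\mathbb R^m:\mathbf w^\top Q_i\mathbf w\le1,\ i=1,\dots,s\},$$
where $Q_i\succeq0$ and $\sum_iQ_i\succ0$. We reverse the sign convention of [1]. Let $\mathcal Q_{m,n}$ be the space of $\mathcal S^n$-valued polynomials of degree at most two in $\mathbf w$, and put
$$S(\mathcal W)=\{L\in\mathcal Q_{m,n}:L(\mathbf w)\succ0,\ \forall\mathbf w\in\mathcal W\}.$$
This is the robust feasibility set whose decision variables are the coefficients of $L$. Every other robust constraint in the class defines an affine preimage of it.

*Definition 1:* A *$k$-parameter description* of a subset $C$ of a finite-dimensional space is an identity
$$C=\{X:\ \exists Y\ \ \forall u\in U\ \ \exists H:\ G(u;X,Y,H)\succeq0\}.\tag{1}$$
Here $U$ is a nonempty semialgebraic set of dimension at most $k$, and $Y,H$ are finite-dimensional. The symmetric matrix $G$ is affine in $(X,Y,H)$, with coefficients semialgebraic in $u$. It may be block diagonal, with some blocks required to be positive definite. The description is *static* if $H$ is absent.

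Thus $Y$ holds the constant multipliers and $H$ the parameter-dependent ones. There is no bound on sizes. The set $U$ need not be compact or related to $\mathcal W$, and $H$ may depend on $u$ arbitrarily. Some regularity of the data is indispensable, since a space-filling curve would reduce $m$ parameters to one. Affine images and preimages of $C$ have descriptions with the same $k$, which are static if (1) is.

*Definition 2:* A description of $C\subset\mathcal Q_{m,n}$ is *safe* if every $L\in C$ is positive semidefinite on $\mathcal W$. A safe description has *tightness factor* $\vartheta\ge1$ if $S(\vartheta\mathcal W)\subset C$. It is *exact* if this holds with $\vartheta=1$. For the affine problem, the same terms apply within the subspace of affine $L$.

The test of [1, Theorem 2] and each level of [5] are safe descriptions with $k=0$. An exact description also yields one of $S(\mathcal W)$ itself: require $L-\varepsilon\mathbb I\in C$ for some $\varepsilon>0$.

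We use the following known facts.

- **(F1)** First-order formulas define semialgebraic sets, and semialgebraic families of nonempty sets have semialgebraic selections. Images and closures do not increase dimension. A semialgebraic map on an open set is analytic on a dense open subset. A semialgebraic function of $\varepsilon>0$ is bounded by some $\varepsilon^{-D}$ near zero [14].
- **(F2)** (Puiseux's theorem with parameters [15].) Let $h$ be bounded and semialgebraic on $O'\times(0,y_0)$, with $O'$ open and nonempty. There are $a\in O'$ and an integer $e\ge1$ such that $h(\xi,z^e)$, $z>0$, extends analytically to a neighborhood of $(a,0)$.
- **(F3)** A univariate matrix polynomial that is positive semidefinite on $\mathbb R$ equals $B^\top B$ for a matrix polynomial $B$ [16]. The SOS polynomials of bounded degree form a closed cone.

### A. Motivating Example: The Classical Eliminations

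The next lemma is the quadratic version of [1, Lemma 3]. It is known, see [3], [17], and we include the short proof.

*Lemma 1:* We have $L(\tau)=L_0+\tau L_1+\tau^2L_2\succeq0$ on $[-1,1]$ if and only if there are $H\succeq0$ and $F=-F^\top$ with
$$\begin{bmatrix}L_0-H&\frac12L_1+F\\ \frac12L_1-F&L_2+H\end{bmatrix}\succeq0.\tag{2}$$
Positive semidefiniteness on $\mathbb R$ is equivalent to (2) with $H=0$.

*Proof:* The existence of $F$ in (2) says that $L-(1-\tau^2)H=B^\top B$ with $B$ affine in $\tau$. This gives sufficiency and, with (F3), the last claim.

For necessity, put $\tau=(1-\zeta^2)/(1+\zeta^2)$. Factor $(1+\zeta^2)^2L(\tau)$ by (F3), with factor $B_0+B_1\zeta+B_2\zeta^2$, and take even parts in $\zeta$. This gives the required identity with $H=\frac14B_1^\top B_1$ and $B=\frac12(1+\tau)B_0+\frac12(1-\tau)B_2$. ∎

*Proposition 1:* Exact descriptions exist in the following cases.

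1. For every $\mathcal W$: with $k=m-1$, and static with $k=m$.
2. For $s=1$: with $k=n-1$.
3. For the affine problem with $s=1$ and $m\ge2$: with $k=m-2$, and static with $k=m-1$.

*Proof:* For 1), take $u=(w_1,\dots,w_{m-1})$ and apply Lemma 1 on the chord of $\mathcal W$ above $u$, whose endpoints are semialgebraic in $u$. The static description is the robust LMI itself.

For 2), let $u$ range over the unit sphere of $\mathbb R^n$ and apply the S-lemma to $u^\top L(\mathbf w)u$.

For 3), we may take $\mathcal W$ to be the unit ball. It suffices to test its boundary, which gives the static description. Fixing $u=(w_1,\dots,w_{m-2})$ leaves a circle. A rational parametrization of that circle turns $L$, after clearing the denominator, into a quadratic polynomial on $\mathbb R$. Lemma 1 applies. ∎

## III. Certificates Carried by a Description

In this section and the next, $C$ is a nonempty subset of a finite-dimensional space of polynomials on $\mathbb R^d$. We assume that $C$ has a $k$-parameter description, and that its elements are nonnegative on a bounded semialgebraic set $O$.

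Let $\hat C$ be the convex set of pairs $(X,Y)$ that satisfy the condition $\forall u\,\exists H$ in (1). Choose coordinates $\mathbf x\in\mathbb R^q$ on its affine hull so that $0$ is an interior point of $\hat C$. Write $f_{\mathbf x}$ for the polynomial $X$ belonging to $\mathbf x$. It is affine in $\mathbf x$.

*Lemma 2:* There are integers $N,r$ and a compact semialgebraic set $\Theta$, with $\dim\Theta\le k$, having the following properties. Its elements are pairs $\theta=(\Lambda,\Pi)$ of a linear map $\Lambda:\mathbb R^q\to\mathcal S^N$ and an orthogonal projector $\Pi$ on $\mathcal S^N$. In the static case $\Pi$ is the identity.

(a) For $\theta\in\Theta$ and $\mathbf x\in\hat C$ there is $\Gamma\succeq0$ with $\Pi\Gamma=\mathbb I+\Lambda\mathbf x$ and $\operatorname{Tr}\Gamma=O(1+|\mathbf x|)$, uniformly in $\theta$. Consequently, if $R\in\mathcal S^N$ and $\Pi(R^2)=R^2$, then
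$$\langle R^2,\mathbb I+\Lambda\mathbf x\rangle=\operatorname{Tr}(R\Gamma R)\ge0.\tag{3}$$

(b) There are bounded semialgebraic maps $\theta_j=(\Lambda_j,\Pi_j):O\to\Theta$ and $R_j:O\to\mathcal S^N$, with $\Pi_j(R_j^2)=R_j^2$, such that
$$f_{\mathbf x}(\xi)=\sum_{j=1}^r\langle R_j(\xi)^2,\mathbb I+\Lambda_j(\xi)\mathbf x\rangle,\qquad\xi\in O,\ \mathbf x\in\mathbb R^q.\tag{4}$$

*Proof:* Let $C_u$ be the set of $\mathbf x$ for which $G(u;\mathbf x,H)\succeq0$ is solvable, with all blocks read as nonstrict. If $\mathbf x\in\operatorname{cl}C_u$ for all $u$, then $\lambda\mathbf x\in\hat C$ for $0\le\lambda<1$, because $0$ is interior to $\hat C$. Hence
$$\operatorname{cl}\hat C=\bigcap_u\operatorname{cl}C_u.\tag{5}$$

*Normalization.* Fix $u$. The set $C_u$ has the form $\{\mathbf x:G(\mathbf x)\in\mathcal S^{N'}_++\mathcal Z\}$, with $G$ affine and $\mathcal Z$ a subspace. Among all such sets with closure $\operatorname{cl}C_u$, choose one with $N'$ minimal. We allow $N'=0$, and in the static case we require $\mathcal Z=\{0\}$.

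Some matrix $G(\mathbf x)+Z$, with $Z\in\mathcal Z$, is positive definite. Otherwise all positive semidefinite matrices of this form would share a kernel vector $v$. The affine space $\{(\mathbf x,Z):(G(\mathbf x)+Z)v=0\}$ would project onto $\mathbb R^q$. Restricting to it and compressing to $v^\perp$ would lower $N'$.

Next, $\mathcal Z$ contains no nonzero $Z_0\succeq0$. Otherwise, compress to $\ker Z_0$. Strict solutions of the compressed inequality are dense among its solutions, and they solve the original inequality after a large multiple of $Z_0$ is added. The closure would be unchanged and $N'$ would drop.

Since $0$ is interior, $(G(0)+\mathcal Z)\cap\mathcal S_+^{N'}$ therefore contains a positive definite matrix and is compact. After a congruence, its element of largest determinant is $\mathbb I$. Optimality gives $\mathcal Z\perp\mathbb I$. Pad $G$ with an identity block to a size $N\ge1$ independent of $u$. Let $\Pi$ project onto $\mathcal Z^\perp$, and write $\Pi G(\mathbf x)=\mathbb I+\Lambda\mathbf x$. Since $\Pi$ preserves traces, $\Pi(\mathcal S^N_+)$ is closed. We obtain
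$$\Pi\mathbb I=\mathbb I,\quad\Pi\Lambda=\Lambda,\quad\operatorname{cl}C_u=\{\mathbf x:\mathbb I+\Lambda\mathbf x\in\Pi(\mathcal S^N_+)\}.\tag{6}$$
By (F1), a pair $\theta(u)$ satisfying (6) can be chosen semialgebraically.

*Compactness.* For $\mathbf x$ in a fixed neighborhood of $0$, we have $\mathbb I\pm\Lambda\mathbf x=\Pi\Gamma_\pm$ with $\Gamma_\pm\succeq0$. The two traces add up to $2N$, so $\Lambda$ is bounded uniformly in $u$. Let $\Theta$ be the closure of $\theta(U)$, together with the point $(0,\mathrm{id})$. Part (a) holds on $\theta(U)$ with $\operatorname{Tr}\Gamma=N+\operatorname{Tr}\Lambda\mathbf x$, and it extends to $\Theta$ by compactness.

*Duality.* Consider the affine functions $\mathbf x\mapsto\langle Z,\mathbb I+\Lambda\mathbf x\rangle$, where $(\Lambda,\Pi)\in\Theta$, $Z=\Pi Z\succeq0$ and $\operatorname{Tr}Z=1$. They form a compact set, all equal one at the origin, and include the constant one. Hence they generate a closed convex cone.

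If all of them are nonnegative at $\mathbf x$, then conic duality, (6) and (5) give $\mathbf x\in\operatorname{cl}\hat C$. Then $f_{\mathbf x}(\xi)\ge0$ for $\xi\in O$. By Farkas' lemma, $\mathbf x\mapsto f_{\mathbf x}(\xi)$ belongs to the cone.

Carathéodory's theorem now gives (4) with $r=q+1$, and (F1) makes the choices semialgebraic. Setting $\mathbf x=0$ gives $\sum_j\operatorname{Tr}R_j^2=f_0$, so the $R_j$ are bounded. ∎

## IV. Local Limits of the Certificates

Along a level set of $\theta_j$, the matrix $\Gamma$ in (3) can be kept constant. The next lemma turns this into polynomial sums of squares.

*Lemma 3:* Let $\theta=(\Lambda,\Pi)\in\Theta$ and $R$, with $\Pi(R^2)=R^2$, be analytic functions near $0\in\mathbb R^{1+l}$. Fix positive integer weights $\nu_0,\dots,\nu_l$, an integer $D\ge1$, a sequence $\eta\downarrow0$, and points $\mathbf x_\eta\in\hat C$ with $|\mathbf x_\eta|\le\eta^{-D}$. Let $g_\eta(\sigma)$ be the value of $\langle R^2,\mathbb I+\Lambda\mathbf x_\eta\rangle$ at $(\eta^{\nu_0}\sigma_0,\dots,\eta^{\nu_l}\sigma_l)$.

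If the $g_\eta$ are uniformly bounded on compact sets, a subsequence converges locally uniformly to a nonnegative polynomial $g$. If moreover $\theta$ depends only on the first coordinate, then:

(a) $g(\sigma_0,\cdot)$ is SOS for every fixed $\sigma_0$;

(b) in the static case, $g$ is SOS.

*Proof:* Replace $R$ and $\Lambda$ by their Taylor polynomials of degree $D$. This changes $g_\eta$ by $O(\eta)$ on compact sets and makes it a polynomial of bounded degree. With (3), the first claim follows.

For (a), fix $\sigma_0$. For each $\eta$, (3) holds with a single matrix $\Gamma=O(\eta^{-D})$. Replacing $R$ by its Taylor polynomial in $\operatorname{Tr}(R\Gamma R)$ gives an SOS of bounded degree, with error $O(\eta)$. Apply (F3).

For (b), the matrix $\Gamma(\tau)=\mathbb I+\Lambda(\tau)\mathbf x_\eta$ is positive semidefinite on a fixed interval $|\tau|\le\tau_0$. Let $\tilde\Gamma$ be its Taylor polynomial of degree $2D-1$, plus $c\eta^{-D}\tau^{2D}\mathbb I$. For a large constant $c$, the added term dominates the Taylor remainder when $|\tau|\le\tau_0$, and the Taylor polynomial when $|\tau|\ge\tau_0$. Thus $\tilde\Gamma\succeq0$ on $\mathbb R$, and $\tilde\Gamma=B^\top B$ by (F3). For $\tau=O(\eta)$ we have $\tilde\Gamma-\Gamma=O(\eta^D)$. Argue as in (a), with $\tilde\Gamma$ in place of $\Gamma$. ∎

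### A. Interior Points

Call a polynomial $p$ a *limit of $C$ at $a$* if some semialgebraic family $f^\varepsilon\in C$ satisfies $f^\varepsilon(a+\varepsilon\xi)\to p(\xi)$ coefficientwise as $\varepsilon\downarrow0$.

*Proposition 2:* Let $O$ be open and nonempty. There are $a\in O$ and subspaces $E_1,\dots,E_r\subset\mathbb R^d$ of codimension at most $k$ with the following property. Every limit $p$ of $C$ at $a$ is a sum of nonnegative polynomials $p_1,\dots,p_r$ such that $p_j|_{E_j}$ is SOS. In the static case, the codimensions can be taken at most $\max(k-1,0)$.

*Proof:* Choose $a$ so that, near $a$, all $\theta_j$ and $R_j$ are analytic and each $\theta_j$ has constant rank $k_j$. Since $\dim\Theta\le k$, we have $k_j\le k$.

By (F1), $f^\varepsilon=f_{\mathbf x_\varepsilon}$ with $\mathbf x_\varepsilon\in\hat C$ and $|\mathbf x_\varepsilon|\le\varepsilon^{-D}$. Evaluate (4) at $a+\varepsilon\xi$. The terms are nonnegative and their sum converges. By Lemma 3, they converge along a sequence to nonnegative polynomials $p_j$ with sum $p$.

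If $k_j=0$, Lemma 3(a) with a dummy first coordinate shows that $p_j$ is SOS. Otherwise, the constant rank theorem gives an analytic immersion $\Psi$, defined near $0\in\mathbb R\times\mathbb R^{d-k_j}$, such that $\Psi(0)=a$ and $\theta_j\circ\Psi$ depends only on the first coordinate.

Apply Lemma 3 to $\theta_j\circ\Psi$ and $R_j\circ\Psi$ with unit weights. The limit is $p_j\circ d\Psi(0)$. Take $E_j$ to be the image of $\{0\}\times\mathbb R^{d-k_j}$ under $d\Psi(0)$, or the whole image in the static case. ∎

### B. Boundary Points

For $n=2$, every globally positive semidefinite $L\in\mathcal Q_{m,n}$ gives an SOS polynomial $v(t)^\top Lv(t)$ [18]. Proposition 2 then gives no obstruction, so the sharp bound requires a look at the boundary.

Let $\varphi$ be a semialgebraic function on a nonempty open set $O'\subset\mathbb R^{d-1}$. Suppose that $O$ contains the points
$$\Xi(\xi,y)=(\xi,\varphi(\xi)+y),\qquad\xi\in O',\ 0<y<y_0.$$
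After shrinking $O'$, the function $\varphi$ is analytic. For $a\in O'$, let $J=d\Xi(a,0)$. Call $p$ a *boundary limit of $C$ at $a$* if some semialgebraic family $f^\varepsilon\in C$ satisfies, coefficientwise,
$$f^\varepsilon\big(\Xi(a,0)+\varepsilon J(\xi,y)\big)\to p(\xi,y).$$

*Proposition 3:* There are $a\in O'$, an even integer $e\ge2$, subspaces $E_j\subset\mathbb R^{d-1}$, vectors $b_j\in\mathbb R^{d-1}$, and a division of $\{1,\dots,r\}$ into *horizontal* and *transversal* indices, with the following property. Every boundary limit $p$ at $a$ splits as
$$p(\xi,z^e)=\sum_jp_j(\xi,z),$$
where the $p_j$ are nonnegative polynomials and:

(H) for horizontal $j$, $\operatorname{codim}E_j\le k-1$ and $p_j(\cdot,0)$ is SOS on $E_j$;

(T) for transversal $j$, $\operatorname{codim}E_j\le k$ and $p_j(b+z^eb_j,z)$ is SOS in $(b,z)\in E_j\times\mathbb R$.

If the description is static and $k\ge1$, all indices can be taken transversal, with $\operatorname{codim}E_j\le k-1$.

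*Proof:* Regard $\theta_j$ and $R_j$ as functions of $(\xi,y)$ through $\Xi$. Let $K_j$ be the orthogonal projector onto $\ker d\theta_j$ where $\theta_j$ is $C^1$, and let it be zero elsewhere. All these maps are bounded and semialgebraic.

By (F2), after substituting $y=z^e$ they are all analytic in $(\xi,z)$ near some point $(a,0)$. Doubling $e$ makes the extension valid for both signs of $z$. By continuity, the relations $\theta_j\in\Theta$ and $\Pi_j(R_j^2)=R_j^2$ persist at $z=0$, and $K_j$ is a projector of constant rank at least $d-k$.

After a small move of $a$, the last row of each $K_j(\xi,0)$ either vanishes identically or is nonzero at $a$. Call $j$ horizontal in the first case and transversal in the second. Translate $a$ to the origin.

Put $\varepsilon=\eta^e$ and evaluate (4) at the point with $(\xi,z)$-coordinates $(\eta^e\xi,\eta z)$. As in Proposition 2, the terms converge along a sequence to nonnegative polynomials $p_j(\xi,z)$, with sum $p(\xi,z^e)$. Below, *rescaled coordinates* means $(\xi/\eta^e,z/\eta)$, and $\exp(\sigma V)$ is the flow of a vector field $V$.

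*Horizontal indices.* The range of $K_j(0,0)$ is $E_j\times\{0\}$, where $\operatorname{codim}E_j\le k-1$. Let $\beta_1,\dots,\beta_l$ be a basis of $E_j$. Applying $K_j(\xi,z)$ to $(\beta_i,0)$ gives a vector $(\alpha_i,z\gamma_i)$, with $\alpha_i,\gamma_i$ analytic and $\alpha_i(0,0)=\beta_i$. Multiplied by $z^{e-1}$ and written in the coordinates $(\xi,z)$, it becomes the analytic field
$$V_i=(z^{e-1}\alpha_i,\ z\gamma_i/e).$$
The map $\theta_j$ is constant along each $V_i$. Its composition with the analytic map
$$\Psi(\sigma)=\exp(\sigma_1V_1)\cdots\exp(\sigma_lV_l)(0,\sigma_0)$$
therefore depends only on $\sigma_0$.

In rescaled coordinates, $\eta V_i$ converges to $(z^{e-1}\beta_i,0)$, with derivatives, on compact sets. Hence Lemma 3, applied along $\Psi$ with unit weights, has the limit
$$g(\sigma)=p_j\Big(\sigma_0^{e-1}\sum_{i=1}^l\sigma_i\beta_i,\ \sigma_0\Big).$$
By Lemma 3(a), $p_j(\cdot,z)$ is SOS on $E_j$ for $z\ne0$. Letting $z\to0$ gives (H).

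In the static case, Lemma 3(b) gives $p_j(z^{e-1}b,z)=\sum_ih_i(b,z)^2$ for $b\in E_j$. Thus $p_j(b,z)=\sum_ih_i(z^{1-e}b,z)^2$. Each Laurent polynomial $h_i(z^{1-e}b,z)$ stays bounded as $z\to0$, so it is a polynomial. This is (T), with $b_j=0$ and codimension at most $k-1$.

*Transversal indices.* The range of $K_j$ has an analytic basis $(\alpha,1),(\alpha_1,0),\dots,(\alpha_l,0)$, with $l\ge d-1-k$. Put $b_j=\alpha(0,0)$ and $\beta_i=\alpha_i(0,0)$. In the coordinates $(\xi,z)$, the map $\theta_j$ is constant along
$$V=(ez^{e-1}\alpha,\ 1),\qquad V_i=(\alpha_i,\ 0).$$
Choose $\beta_0$ outside the span of $\beta_1,\dots,\beta_l$ if that span is proper, and set $\beta_0=0$ otherwise. Define
$$\Psi(\sigma,z)=\exp(\sigma_1V_1)\cdots\exp(\sigma_lV_l)\exp(zV)(\sigma_0\beta_0,0).$$
Again $\theta_j\circ\Psi$ depends only on $\sigma_0$. Give $z$ the weight $1$ and each $\sigma_i$ the weight $e$. In rescaled coordinates, $\eta V\to(ez^{e-1}b_j,1)$ and $\eta^eV_i\to(\beta_i,0)$. The limit in Lemma 3 is therefore
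$$g(\sigma,z)=p_j\Big(\sum_{i=0}^l\sigma_i\beta_i+z^eb_j,\ z\Big).$$
Lemma 3(a) at $\sigma_0=0$ gives (T), with $E_j=\operatorname{span}(\beta_1,\dots,\beta_l)$. In the static case, Lemma 3(b) lets us add $\beta_0$ to $E_j$. ∎

## V. A Polynomial That Does Not Split

We need one polynomial that resists horizontal and transversal terms together. Define
$$\Omega_0(x_1,y,t_1)=x_1^2(1+t_1^2)-2(2y+1)x_1t_1+(y^2+1)t_1^2+y^2+2y.$$
For $x,t\in\mathbb R^2$, define
$$\Omega(x,y,t)=\Omega_0+x_2^2(1+t_2^2)+(1+4y)^2t_2^2-2x_2t_2(x_1+t_1).$$
Both have degree at most two in $(x,y)$ and in $t$. The boundary value $\Omega_{\rm C}(x,t)=\Omega(x,0,t)$ is the Choi–Lam form [13]
$$\sum_{i\in\mathbb Z/3}\big(X_i^2T_i^2+X_i^2T_{i+1}^2-2X_iX_{i+1}T_iT_{i+1}\big),\tag{7}$$
evaluated at $X=(x_1,1,x_2)$ and $T=(1,t_1,t_2)$. Part (b) below is a known property of this form.

*Lemma 4:* Let $e\ge2$ be even.

(a) $\Omega_0$ and $\Omega$ are nonnegative for $y\ge0$.

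(b) The only polynomial $g$ with $g^2\le\Omega_{\rm C}$ is zero.

(c) $\Omega_0(x_1,z^e,t_1)$ is not SOS.

(d) $\Omega(x,z^e,t)$ is not a sum of nonnegative polynomials $\Omega'$ and $\Omega''$ such that $\Omega'|_{z=0}$ and $\Omega''|_{x_2=t_2=0}$ are SOS.

*Proof:* For $y\ge0$, put $\mu=\sqrt{y^2+2y}$, $\nu=\sqrt{y^2+1}$ and $\rho=x_1t_1$. Since $\nu\le y+1$ and $y\le\mu$,
$$\nu-y=\frac1{\nu+y}\ge\frac1{y+1+\mu}=y+1-\mu>0.\tag{8}$$

(a) Direct expansion gives three expressions:
$$\Omega_0=(x_1+t_1)^2+\rho^2-4(1+y)\rho+y^2t_1^2+\mu^2,\tag{9}$$
$$\Omega_0=(x_1-\nu t_1)^2+(\rho-\mu)^2+2\rho(\mu+\nu-2y-1),\tag{10}$$
$$\Omega_0=(x_1-t_1)^2+y^2t_1^2+(\rho-2y)^2+2y-3y^2.\tag{11}$$
Nonnegativity of $\Omega_0$ follows from (9) when $\rho\le0$, and from (8) and (10) when $\rho\ge0$. The arithmetic–geometric mean inequality then yields
$$\Omega\ge2|x_2t_2|\big(\sqrt{\Omega_0}+1+4y-|x_1+t_1|\big).$$
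For $\rho\le0$, the bracket is nonnegative by (9).

For $\rho\ge0$, we have $\sqrt{\Omega_0}\ge\rho-2y$. This follows from (11) if $y\le2/3$. If $y\ge2/3$, it follows from (10), because then $\mu\le2y$. Using (9),
$$\begin{aligned}&\big(\sqrt{\Omega_0}+1+4y\big)^2-(x_1+t_1)^2\\&\quad\ge\rho^2-4(1+y)\rho+2(1+4y)(\rho-2y)+(1+4y)^2\\&\quad=(\rho-1)^2+4y\rho+4y\ge0.\end{aligned}$$

(b) By growth, $g$ comes from a bilinear form $\sum g_{ij}X_iT_j$ whose square is at most (7). The form (7) vanishes at the pairs of unit vectors $(\mathbf e_i,\mathbf e_{i-1})$ and at $X=T\in\{\pm1\}^3$. Hence $g_{i,i-1}=0$, and $g_{ij}+g_{ji}=0$ for $i\ne j$. All off-diagonal coefficients therefore vanish.

At $X=(\tau,1,0)$ and $T=(1,\tau,0)$, the form equals $\tau^4$, while $g=(g_{11}+g_{22})\tau$. So $g_{11}+g_{22}=0$, and cyclic symmetry gives $g=0$.

(c) Suppose it is SOS. By growth,
$$\Omega_0=|a_0+a_1x_1+a_2t_1+a_3x_1t_1|^2,$$
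where $y=z^e$ and the $a_i$ are vectors of polynomials in $z$. Comparing coefficients gives
$$|a_0|=\mu,\quad|a_2|=\nu,\quad|a_1|=|a_3|=1,\quad a_0^\top a_3+a_1^\top a_2=-(2y+1).$$
By Cauchy–Schwarz, $2y+1-\nu\le-a_0^\top a_3\le\mu$. By (8), the polynomial $y+1+a_0^\top a_3$ in $z$ is positive and tends to zero as $z\to\infty$. This is impossible.

(d) Suppose such a splitting exists. By (b), $\Omega'$ vanishes at $z=0$. Since $0\le\Omega'\le\Omega$, it has degree at most two in $x$ and in $t$.

Its quadratic part in $x$ lies between zero and that of $\Omega$, which does not involve $z$. That part is therefore bounded in $z$, hence constant in $z$, hence zero. Being nonnegative and affine in $x$, the polynomial $\Omega'$ does not depend on $x$.

Thus $\Omega'=v(t)^\top B(z)v(t)$ with $B(z)\succeq0$ on $\mathbb R$, and $\Omega'$ is SOS by (F3). Setting $x_2=t_2=0$ now contradicts (c). ∎

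## VI. The Number of Parameters That Must Remain

We identify $L\in\mathcal Q_{m,n}$ with the polynomial $v(t)^\top L(\mathbf w)v(t)$, where $t\in\mathbb R^{n-1}$. Every polynomial of degree at most two in $\mathbf w$ and in $t$ arises from exactly one $L$.

We repeatedly use one observation. If $\ell$ is a surjective linear map and polynomials $p,h$ satisfy $0\le p\le h\circ\ell$, then $p$ *factors through* $\ell$. Indeed, $p$ is bounded, hence constant, on each fiber of $\ell$.

### A. Exact Descriptions

*Theorem 1:* Let $m,n\ge1$, and let $\mathcal W$ be as in Section II. Every exact $k$-parameter description for $\mathcal Q_{m,n}$ has
$$k\ge\min(m,n)-1.$$
This bound is attained if $s=1$ or $n\ge m$.

If $m,n\ge2$, every exact static description has $k\ge\min(m,n)$. This bound is attained if $n\ge m$.

*Proof:* Attainment is Proposition 1. For the lower bounds we may assume $m,n\ge2$.

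Write $\mathbf w=(w',w_m)$ and $\xi=(w',t)\in\mathbb R^{m-1}\times\mathbb R^{n-1}$. Apply Proposition 3 to $O=\mathcal W\times(-1,1)^{n-1}$, where $w_m=\varphi(w')$ is the lower boundary of $\mathcal W$ near $w'=0$. The affine coordinates $(w',y,t)$ defined by the resulting point and by $J$ do not mix $\mathbf w$ with $t$. By convexity, $y\ge0$ on $\mathcal W$.

For any linear maps $A,B$ into $\mathbb R^2$, the polynomial $\Omega(Aw',y,Bt)$ is a boundary limit. Indeed, by Lemma 4(a), $\Omega(Aw'/\varepsilon,y/\varepsilon,Bt/\varepsilon)$ represents a matrix polynomial that is positive semidefinite on $\mathcal W$. Adding $\varepsilon\mathbb I$ places it in $C$ and does not change the limit. The same holds for $\Omega_0$, with linear maps into $\mathbb R$.

Suppose first that $1\le k\le\min(m,n)-2$. For transversal $j$, the space $E_j$ contains nonzero vectors $(c_j,0)$ and $(0,c_j')$. For horizontal $j$, it contains a plane in each of the two factors.

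Choose generic linear forms $A_1,A_2$ on $\mathbb R^{m-1}$ and $B_1,B_2$ on $\mathbb R^{n-1}$. Then $A_1c_j\ne0$ and $B_1c_j'\ne0$ for all transversal $j$. For $\delta>0$, the map
$$\ell_\delta(w',t)=(\delta A_1w',\ \delta^2A_2w',\ \delta B_1t,\ \delta^2B_2t)$$
is onto $\mathbb R^4$, and so is its restriction to each horizontal $E_j$.

Apply Proposition 3 to $\Omega$ with $(x_1,x_2,t_1,t_2)=\ell_\delta\xi$. The pieces factor through $(\xi,z)\mapsto(\ell_\delta\xi,z)$. We obtain nonnegative polynomials $\Omega_j^\delta$ on $\mathbb R^4\times\mathbb R$ with sum $\Omega(x,z^e,t)$. Their degrees and coefficients are bounded independently of $\delta$, so they converge to polynomials $\Omega_j^*$ along a sequence $\delta\downarrow0$.

For horizontal $j$, each $\Omega_j^\delta|_{z=0}$ is SOS, and hence so is $\Omega_j^*|_{z=0}$. For transversal $j$, substitute in (T)
$$b=\Big(\frac{x_1c_j}{\delta A_1c_j},\ \frac{t_1c_j'}{\delta B_1c_j'}\Big).$$
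As a polynomial map of $(x_1,t_1,z)$, the expression $\ell_\delta(b+z^eb_j)$ converges coefficientwise to $(x_1,0,t_1,0)$. Thus $\Omega_j^*|_{x_2=t_2=0}$ is SOS. Summing over each type of index contradicts Lemma 4(d).

It remains to exclude $k=0$, and static descriptions with $1\le k\le\min(m,n)-1$. In both cases all indices are transversal, with $\operatorname{codim}E_j\le\min(m,n)-2$. The vectors $c_j,c_j'$ therefore still exist. Repeat the argument with $\Omega_0$ and $\ell_\delta=(\delta A_1w',\delta B_1t)$. It shows that $\Omega_0(x_1,z^e,t_1)$ is SOS, contrary to Lemma 4(c). ∎

### B. Descriptions With a Finite Tightness Factor

Interior limits give a bound that is weaker by at most one, but that does not require exactness.

*Lemma 5:* Let $m_1,m_2\ge2$. Let $C$ be a set of polynomials on $\mathbb R^{m_1}\times\mathbb R^{m_2}$ that has a $k$-parameter description and whose elements are nonnegative on a fixed open ball. Suppose there is a polynomial $f^*$ such that $f+\varepsilon f^*\in C$ for every $\varepsilon>0$ and every globally nonnegative $f$ of degree at most two in each group of variables.

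Then $k\ge\min(m_1,m_2)-1$. In the static case, $k\ge\min(m_1,m_2)$.

*Proof:* Otherwise, the spaces $E_j$ of Proposition 2 have codimension at most $\min(m_1,m_2)-2$. Each of them contains a plane in each factor. For generic linear maps $A,B$ from the two factors to $\mathbb R^2$, the map $\ell=A\oplus B$ sends every $E_j$ onto $\mathbb R^4$.

By hypothesis, $\Omega_{\rm C}\circ\ell$ is a limit of $C$ at every point. Its pieces factor through $\ell$ and are SOS on $E_j$. Hence $\Omega_{\rm C}$ is SOS, contrary to Lemma 4(b). ∎

*Theorem 2:* Let $m\ge2$ and $n\ge3$, and let $\mathcal W$ be as in Section II. Every safe $k$-parameter description for $\mathcal Q_{m,n}$ with a finite tightness factor has
$$k\ge\min(m,n-1)-1.$$
If it is static, then $k\ge\min(m,n-1)$.

*Proof:* A finite tightness factor forces $C$ to contain $L+\varepsilon\mathbb I$ whenever $L\succeq0$ on all of $\mathbb R^m$. Apply Lemma 5 with $m_1=m$ and $m_2=n-1$. ∎

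*Remark 1:* Let $n>m\ge2$. The multipliers of [1], allowed to vary with the other parameters, remove one parameter exactly. No description removes two with a finite tightness factor. With constant multipliers, not even one can be removed. This last statement includes multipliers that are polynomials of fixed degree in $u$, since their coefficients are part of $Y$.

### C. Affine Dependence

For affine $L$, finite tightness factors are available with $k=0$ [4]. Exactness is a different matter.

*Theorem 3:* Consider the affine problem with $s=1$, $m\ge3$ and $n\ge4m-3$. The least $k$ in an exact description is $m-2$. The least $k$ in an exact static description is $m-1$.

*Proof:* The upper bounds are in Proposition 1. Take $\mathcal W$ to be the unit ball, and use the stereographic parametrization
$$\mathbf w(\xi)=\frac{(2\xi,\ |\xi|^2-1)}{1+|\xi|^2},\qquad\xi\in\mathbb R^{m-1}.\tag{12}$$
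Identify an affine $L$ with $(1+|\xi|^2)\,v(t)^\top L(\mathbf w(\xi))v(t)$. These polynomials form a space $\mathcal P$. It consists of the polynomials of degree at most two in $\xi$ and in $t$ whose quadratic part in $\xi$ is $|\xi|^2$ times a polynomial in $t$.

Global nonnegativity in $\mathcal P$ means $L\succeq0$ on $\mathcal W$. Moreover, $\mathcal P$ is invariant under translations and dilations. For an exact description, every nonnegative element of $\mathcal P$ is therefore a limit of $C$ at every point.

If either lower bound fails, Proposition 2 gives spaces $E_j$ of codimension at most $m-3$. Each contains a product $E_j'\times E_j''$ of subspaces of the two factors, with
$$\dim E_j'\ge2,\qquad\dim E_j''\ge n-m+2\ge3m-1.$$
Choose linear maps $A:\mathbb R^{m-1}\to\mathbb R^2$ and $B:\mathbb R^{n-1}\to\mathbb R^{3m-1}$ that are surjective on every $E_j'$ and every $E_j''$, respectively.

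For $\tau\in\mathbb R^2$, the part of $\Omega_{\rm C}(A\xi,\tau)$ of degree two in $\xi$ is a quadratic form in $\xi\otimes v(\tau)\in\mathbb R^{3m-3}$. For large $\gamma$, it can be written as
$$\gamma|\xi|^2|v(\tau)|^2-|T(\xi\otimes v(\tau))|^2$$
with a square matrix $T$. For $\tau'\in\mathbb R^{3m-3}$, put
$$\hat\Omega(\xi,\tau,\tau')=\Omega_{\rm C}(A\xi,\tau)+|\tau'-T(\xi\otimes v(\tau))|^2.$$
Then $\hat\Omega(\xi,Bt)$ is a nonnegative element of $\mathcal P$. Its pieces from Proposition 2 factor through $(\xi,t)\mapsto(\xi,Bt)$. So $\hat\Omega$ is a sum of nonnegative polynomials, the $j$th of which is SOS on $E_j'\times\mathbb R^{3m-1}$.

Substitute $\tau'=T(\xi\otimes v(\tau))$. This splits $\Omega_{\rm C}(A\xi,\tau)$ into nonnegative polynomials that are SOS on $E_j'\times\mathbb R^2$. They factor through $(\xi,\tau)\mapsto(A\xi,\tau)$. Hence $\Omega_{\rm C}$ is SOS, contrary to Lemma 4(b). ∎

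## VII. Examples

### A. A Robust Lyapunov Inequality

The obstruction already occurs for the Lyapunov matrices of a single system. Let $m\ge3$, and consider $x^+=A(\mathbf w)x$, of order $m(m+2)$, with
$$A(\mathbf w)=\begin{bmatrix}0&0\\ \Phi(\mathbf w)&0\end{bmatrix},\qquad\Phi(\mathbf w)=\begin{bmatrix}\mathbb I_m\\ \mathbf w\otimes\mathbb I_m\end{bmatrix}.$$
Define
$$\mathcal L=\{P\succ0:A(\mathbf w)^\top PA(\mathbf w)-P\prec-\mathbb I,\ \forall|\mathbf w|\le1\}.$$
We claim that the least number of parameters in a description of $\mathcal L$ is $m-2$, and that it is $m-1$ for static descriptions. A Schur complement makes the inequality affine in $\mathbf w$, so Proposition 1 gives the upper bounds.

For the lower bounds, take $P=\operatorname{diag}((2\lambda+1)\mathbb I_m,\ \lambda\mathbb I-M)$. This matrix lies in $\mathcal L$ exactly when $\lambda\mathbb I-M\succ\mathbb I$ and
$$\Phi^\top M\Phi+\lambda(1-|\mathbf w|^2)\mathbb I\succ0,\qquad\forall|\mathbf w|\le1.$$
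By compactness, some $\lambda$ works if and only if $\Phi^\top M\Phi\succ0$ on the unit sphere. The set of such $M$ thus inherits any description of $\mathcal L$.

Map $M$ linearly to $(1+|\xi|^2)^2v(t)^\top\Phi^\top M\Phi\,v(t)$, with $\mathbf w$ given by (12). The range of this map contains every polynomial of degree at most two in $\xi$ and in $t$. If the image of $M$ is nonnegative, then $M+\varepsilon\mathbb I$ belongs to the set. Lemma 5 with $m_1=m_2=m-1$ proves the claim.

### B. Nonnegative Polynomials

Let $m\ge2$. The cone of nonnegative polynomials of degree at most six in $m$ variables has no static description with $m-1$ parameters.

Otherwise, Proposition 2 would give spaces $E_j$ of dimension at least two. Compose the Motzkin polynomial $x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ with a linear map that sends every $E_j$ onto $\mathbb R^2$. As in Lemma 5, the Motzkin polynomial would be SOS, which it is not [13].

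In particular, this cone is not an affine image of an affine section of the cone of positive semidefinite matrix polynomials in $m-1$ variables, whatever their size and degree. The failure of semidefinite representability found in [7] is thus the first step of an infinite strict hierarchy.

## VIII. Conclusion

For the class of LMIs that are quadratic in an uncertainty ranging over one ellipsoid, the least number of parameters in a lossless reformulation with semialgebraic data is $\min(m,n)-1$. When $n\ge m$, the multipliers of [1], applied to one coordinate and allowed to vary with the others, are optimal for every intersection of ellipsoids considered there. When $n>m\ge2$, any further elimination has unbounded conservatism. These are worst-case statements, and particular structured problems may allow more.

Our bounds do not determine the least $k$ for $n<m$ with several ellipsoids or with constant multipliers. They also leave a gap for finite tightness factors when $n\le m$, and for affine dependence when $n<4m-3$.
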